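# Quantifying the Sensitivity of Varimax: Sharp Bounds on the Advantage over a Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Li, Sala and Rohe test embeddings for rotation-sensitive structure by comparing the maximized Varimax objective with its value on randomly rotated data. We determine the worst-case population signal of this statistic. For a whitened distribution on $\mathbb R^k$ with finite fourth moments, the signal depends only on the harmonic part $H$ of the fourth moment tensor. We prove that it is at least $(2-o(1))\|H\|_F/k$ as $k\to\infty$. The constant 2 is optimal: it is attained asymptotically by the Gaussian mixture that those authors use to illustrate rotation sensitivity. Using the minimum of the objective as well as its maximum raises the worst-case signal to order $\|H\|_F/\sqrt k$. This order is also sharp, and summing absolute kurtoses in the best basis does not improve it. The main tool is a dimension-free inequality with an optimal constant: the Gaussian mean of a nonnegative quartic form is at least twice its Frobenius norm. It implies that every symmetric 4-tensor of norm below 2 is the fourth cumulant of a whitened distribution.

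## 1 Introduction

Varimax [2] looks for an orthonormal basis in which data have sparse coordinates. It identifies independent factors with positive excess kurtosis [3]. Zhao et al. [1] extend this guarantee to unequal variances and give Varimax a second role, as a *test statistic*. They rotate each row of a matrix of singular vectors independently at random, and ask whether the original data reach a larger objective than the rotated copies.

A test of this kind is run before anyone knows whether a factor model holds. Identification theorems therefore leave a basic question open: ***how much of the structure in an arbitrary distribution is the statistic guaranteed to see?***

The objective depends on the rotation through a harmonic tensor $H$ with about $k^4/24$ free entries, while a rotation has only about $k^2/2$ parameters. Some loss is inevitable. General methods for functions on groups [4, 5] work at the scale of the standard deviation of the objective under a random rotation, which has order $k^{-3/2}\|H\|_F$. We know of no stronger earlier guarantee for arbitrary $H$.

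We find the true scale, and it depends on whether the statistic is one-sided or two-sided.

| Population quantity | Worst case over $\lVert H\rVert_F=1$ | Matching example |
|---|---|---|
| Maximum minus mean, as in [1] | $(2+o(1))/k$ | one bimodal direction |
| Maximum minus minimum | $\Theta(1/\sqrt k)$ | a random cumulant tensor |

The paper proceeds as follows.

- Section 2 identifies the population signal and computes it in two examples.
- Section 3 gives the sharp inequality for nonnegative quartics and the resulting ball of attainable cumulants.
- Section 4 gives the two sensitivity theorems.

Related work and complete proofs are in the appendix.

## 2 The Population Signal of the Varimax Test

### 2.1 Reduction to a Harmonic Tensor

We identify a symmetric 4-tensor $T$ with the quartic form $T(x)=\langle T,x^{\otimes4}\rangle$. Unmarked norms of matrices and tensors are Frobenius norms, so $\|T\|^2=\sum_{a,b,c,d}T_{abcd}^2$.

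The *partial trace* of $T$ is the matrix $B_{ab}=\sum_iT_{abii}$, and $T$ is *harmonic* if $B=0$. Every quartic form is the orthogonal sum of a harmonic form and a form $|x|^2Q(x)$ with $Q$ quadratic (Lemma 1).

Let $k\ge2$. Call a random vector $X\in\mathbb R^k$ *whitened* if it has mean zero, identity covariance and finite fourth moments. For an orthogonal matrix $R$ with columns $r_1,\dots,r_k$, the population Varimax objective is
$$v(X,R)=\sum_{l=1}^k\big(\mathbb E\langle X,r_l\rangle^4-1\big).$$
Column signs do not matter, so $\mathrm O_k$ and $\mathrm{SO}_k$ give the same values. The resampling step of [1] replaces $X$ by $X^{\rm rot}=OX$, where $O$ is an independent uniform rotation.

**Definition 1 (Gain and range).** For harmonic $H$, put
$$f_H(R)=\sum_{l}H(r_l),\qquad \Gamma(H)=\max_Rf_H(R),\qquad \Delta(H)=\max_Rf_H(R)-\min_Rf_H(R).$$

**Proposition 1 (Population signal).** *Let $X$ be whitened, and let $H$ be the harmonic part of $\mathbb EX^{\otimes4}$. Then $v(X^{\rm rot},R)$ does not depend on $R$, and*
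$$v(X,R)-v(X^{\rm rot},R)=f_H(R).$$
*For fixed $k$ and a growing i.i.d. sample from $X$, the maximized sample objective ($TS_2$ in [1]) minus its value on a rotated resample converges almost surely to $\Gamma(H)$.*

Throughout, $g$ denotes a standard Gaussian vector. The fourth cumulant of $X$ is $K=\mathbb EX^{\otimes4}-\mathbb Eg^{\otimes4}$, and it has the same harmonic part $H$. For a unit vector $r$, $K(r)$ is the excess kurtosis of $\langle X,r\rangle$.

### 2.2 Two Examples

**Example 1 (Independent heavy-tailed concepts).** Let $X$ have independent coordinates with excess kurtoses $\kappa_j\ge0$. Then
$$\Gamma(H)=\frac{k-1}{k+2}\sum_j\kappa_j\ \ge\ \frac{k-1}{k+2}\|H\|.$$

In the usual factor model, the loss is thus at most a constant factor. The next example behaves differently.

**Example 2 (One bimodal concept).** Whiten the mixture $\frac12\mathcal N(e_1,I)+\frac12\mathcal N(-e_1,I)$ from [1, Section 2.1]. Then $K=-\frac12e_1^{\otimes4}$ and
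$$\frac{\Gamma(H)}{\|H\|}=\frac2k\sqrt{\frac{(k-1)(k+4)}{(k+1)(k+2)}}<\frac2k .$$

Section 4 shows that, asymptotically, no distribution does worse.

## 3 Nonnegative Quartics and Attainable Cumulants

An upper bound on $\Gamma(H)$ forces a certain quartic form to be nonnegative. The next theorem limits the size of such a form.

**Theorem 1 (Gaussian mean of a nonnegative quartic).** *In every dimension, every nonnegative quartic form $P$ satisfies*
$$\mathbb EP(g)\ \ge\ 2\|P\|.$$
*No larger constant works in all dimensions.*

For the square of a quadratic form with matrix $Q$, this follows from $\mathbb E(g^\top Qg)^2\ge2\|Q\|^2$. The triangle inequality extends it to sums of squares. However, nonnegative quartics in four or more variables need not be sums of squares, and in high dimension very few are [6].

Our proof studies a minimizer through its Hessians at its zeros. This reduces the theorem to an inequality between contractions of a symmetric tensor, which we prove using representations of the symmetric group $S_{12}$.

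**Corollary 1 (The ball of attainable cumulants).** *Every symmetric 4-tensor $K$ on $\mathbb R^k$ with $\|K\|<2$ is the fourth cumulant of a finitely supported, centrally symmetric, whitened random vector. The radius 2 is optimal for every $k$.*

The scalar constraint that excess kurtosis is at least $-2$ is therefore the nearest obstruction to the Gaussian in every dimension.

## 4 Theoretical Results: Sharp Sensitivity Bounds

### 4.1 The One-Sided Statistic

Let $c_k$ be the minimum of $\Gamma(H)$ over harmonic $H$ on $\mathbb R^k$ with $\|H\|=1$. By Corollary 1, each such $H$ comes from a whitened distribution.

**Theorem 2 (Worst-case Varimax gain).** *For every $k\ge2$,*
$$\max\left\{\frac1{3k},\ \ \frac2k-\frac{135\log k}{k(k-1)}\right\}\ \le\ c_k\ \le\ \frac2k\sqrt{\frac{(k-1)(k+4)}{(k+1)(k+2)}} .$$
*In particular, $kc_k\to2$.*

The lower bound assumes neither independence nor any sign for the kurtoses. Its proof selects the basis one vector at a time. At each step, Theorem 1 balances the value of the selected vector against the structure that remains in its orthogonal complement.

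### 4.2 How Far the Statistic Can Be Improved

In Example 2, most of the signal lies at the *minimum* of the objective. Using both extremes improves the worst case by a factor of order $\sqrt k$.

**Theorem 3 (Worst-case range).** *There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$.*

*(a) Every harmonic $H$ satisfies $\Delta(H)\ge c\|H\|/\sqrt k$.*

*(b) There is a whitened $X$ whose cumulant $K$ is harmonic, has norm 1, and satisfies*
$$\max_R\sum_{l=1}^k|K(r_l)|\le\frac{C}{\sqrt k}.$$
*Every projection of $X^{\rm rot}$ has zero excess kurtosis.*

Part (b) shows that (a) is sharp. It also limits every criterion of the form $\sum_l\phi(K(r_l))$ with $\phi$ 1-Lipschitz. However the basis is chosen, the values of such a criterion on $X$ and $X^{\rm rot}$ differ by at most $C/\sqrt k$. The choice $\phi(t)=|t|$ gives $k$ times the population version of the other statistic in [1], $TS_1$.

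## 5 Conclusion

Per unit of harmonic fourth-moment structure, the Varimax test has worst-case population signal $(2+o(1))/k$. A single bimodal concept is asymptotically its hardest case. The two-sided statistic achieves order $1/\sqrt k$, and no sum of 1-Lipschitz functions of coordinate kurtoses achieves a better order.

**Limitations.** The results concern population signals of whitened data. Finite-sample power also depends on fluctuations under the null, which we do not study. The extrema over rotations are global, and we make no claim about local optimization algorithms. We do not determine $c_k$ exactly for $k\ge3$, or the best constants in Theorem 3.

---

## A Glossary

| Symbol | Meaning |
|---|---|
| $K$, $H$ | Fourth cumulant and its harmonic part |
| $\Gamma$, $\Delta$ | Gain and range of the objective |
| $\mathbf P$ | A tensor $P$ viewed as the $k^2\times k^2$ matrix $(P_{ab,cd})$ |
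| $B$ | Partial trace, $B_{ab}=\sum_iP_{abii}$ |
| $M$ | Gram matrix of slices, $M_{ab}=\sum_{i,j,l}P_{aijl}P_{bijl}$ |
| $\lVert\cdot\rVert_{\rm op}$, $\lVert\cdot\rVert_*$ | Operator and nuclear norms |

Note that $M\succeq0$ and $\operatorname{tr}M=\|P\|^2$.

## B Extended Related Work

**Varimax theory.** Identification and recovery in factor models are studied in [1, 3, 7]. Jin [8] analyzes the local maxima of the entrywise fourth-power objective on the orthogonal group. These results concern tensors that are diagonal in some basis, or sample versions of them. Our bounds hold for every tensor.

**Advantage over a random choice.** Our question is an orthogonal-group analogue of the one in [9]. Geometrically, $c_k$ is the inradius of the convex hull of the harmonic parts of the tensors $\sum_lr_l^{\otimes4}$. The ellipsoid computation in [5], combined with John's theorem, gives a lower bound of order $k^{-7/2}$ for this inradius and $k^{-3/2}$ for the symmetrized hull. Theorems 2 and 3 give the correct orders, $k^{-1}$ and $k^{-1/2}$.

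Building a basis by successive restriction also appears in Zakharov's work on dense subsets of the sphere [10]. Theorem 3(a) follows the familiar strategy of decoupling a form and randomizing some of its arguments, as in [11]. Here the decoupling must also preserve orthogonality.

**Nonnegative forms.** The standard hypercontractive bound $\|P(g)\|_{L^2}\le e^4\|P(g)\|_{L^1}$ gives Theorem 1 with the constant $\sqrt{24}\,e^{-4}\approx0.09$. Blekherman [12] computes extremal ellipsoids and the coefficient of symmetry for the cone of nonnegative forms. The closest analogue of Corollary 1 that we know is the Gurvits–Barnum ball of separable states [13], whose dual concerns Hermitian forms in two independent vectors. The duality between nonnegative forms and sums of powers is classical [14].

## C Technical Lemmas

**Lemma 1 (Harmonic part).** *Let $T$ be a quartic form on $\mathbb R^n$ with partial trace $B$. Its orthogonal projection onto the harmonic forms is*
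$$T^\circ(x)=T(x)-\frac{6}{n+4}|x|^2x^\top Bx+\frac{3\operatorname{tr}B}{(n+2)(n+4)}|x|^4 .$$
*Moreover, for every orthonormal basis $(r_l)$,*
$$\|T^\circ\|^2=\|T\|^2-\frac{6\|B\|^2}{n+4}+\frac{3(\operatorname{tr}B)^2}{(n+2)(n+4)},\qquad \sum_lT(r_l)=\sum_lT^\circ(r_l)+\frac{3\operatorname{tr}B}{n+2}.$$

*Proof.* The Laplacians of $T$, $|x|^2x^\top Bx$ and $|x|^4$ are, respectively,
$$12x^\top Bx,\qquad (2n+8)x^\top Bx+2|x|^2\operatorname{tr}B,\qquad 4(n+2)|x|^2.$$
Hence $T^\circ$ is harmonic. For symmetric $Q$ we have $\langle T,|x|^2x^\top Qx\rangle=\langle B,Q\rangle$. So harmonic forms are orthogonal to multiples of $|x|^2$, and $\|T^\circ\|^2=\langle T,T^\circ\rangle$ has the stated value. The last identity follows by summing over the basis. ∎

**Lemma 2 (A contraction inequality).** *Let $P$ be a symmetric 4-tensor with $\|P\|=1$. Put*
$$t=\operatorname{tr}\mathbf P^3,\qquad \mu=\operatorname{tr}M^2,\qquad p=\sum_{a,b,c,d}P_{abcd}M_{ab}M_{cd}.$$
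*Then $9t-4p\le7-2\mu$.*

We use the following standard facts [15, 16].

- **(F1)** For $N\ge8$, the irreducible representations of $S_N$ with a nonzero $S_{N-4}\times S_4$-fixed vector are $(N-j,j)$, $0\le j\le4$. In each, the fixed space is one-dimensional.
- **(F2)** The translates of a unit fixed vector in $(N-j,j)$ are indexed by 4-subsets. Two translates have inner product $\frac{(4-j)(N-4-j)-j}{4(N-4)}$ if the subsets share three points, and $(-1)^j\binom{N-4-j}{4-j}/\binom{N-4}4$ if they are disjoint. These are the normalized eigenvalues of the Johnson and Kneser graphs.
- **(F3)** On the irreducible representation with Young diagram $\nu$, the sum of all transpositions acts as the scalar $\sum_{(i,j)\in\nu}(j-i)$. Its restriction to a smaller symmetric group involves only subdiagrams of $\nu$.

*Proof.* **Step 1: reduction to a linear inequality.** Put $q=\operatorname{tr}\mathbf P^4$ and $w=\operatorname{tr}\big(\mathbf P^2(M\otimes M)\big)$, where $\otimes$ is the Kronecker product. We will show that
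$$81q+40\mu-72w\le49. \tag{1}$$
By the symmetry of $P$, we have $p=\langle\mathbf P,M\otimes M\rangle$. Cauchy–Schwarz, (1) and $0\le\mu\le1$ then give
$$(9t-4p)^2\le\|9\mathbf P^2-4M\otimes M\|^2=81q-72w+16\mu^2\le49-40\mu+16\mu^2\le(7-2\mu)^2,$$
which proves the lemma.

**Step 2: three copies.** Let $S_{12}$ permute the twelve slots of $\Psi=P\otimes P\otimes P$. The slots form three blocks of four. The vector $\Psi$ is fixed by the group $W$ of permutations that preserve this partition.

Call a transposition *crossing* if it joins two different blocks. Contracting indices shows that $\langle\Psi,\sigma\Psi\rangle$ equals

- $\mu$, if $\sigma$ is a crossing transposition;
- $q$, if $\sigma$ is a product of two disjoint crossing transpositions on the same pair of blocks;
- $w$, if $\sigma$ is a product of two disjoint crossing transpositions on different pairs of blocks.

These formulas define $\mu,q,w$ for any $W$-fixed unit vector. The $S_{12}$-isotypic components of $\Psi$ are $W$-fixed, and the triple $(\mu,q,w)$ of $\Psi$ is a convex combination of the triples of its normalized components. So it suffices to prove (1) for a $W$-fixed unit vector $\Phi$ of a single type $\nu$.

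**Step 3: two blocks.** Decompose $\Phi$ under the group $S_8$ of the first two blocks. By (F1), only the types $(8-j,j)$ occur. By (F2), exchanging the two blocks multiplies the component of type $j$ by $(-1)^j$. Hence only $j=0,2,4$ occur. Let $\pi_0,\pi_2,\pi_4$ be the squared norms of these components, which sum to 1.

By (F2), the values of $\mu$ on these types are $\mu_j=1,\frac18,-\frac14$. The sum of the 16 transpositions between the two blocks commutes with $S_4\times S_4$, so it acts on component $j$ as $16\mu_j$.

Fix one of the 16 transpositions. Six of the others share a slot with it, and nine are disjoint from it. A product of two that share a slot is a crossing transposition times a within-block transposition. Therefore $16\mu_j^2=1+6\mu_j+9q_j$, which gives $q_j=1,-\frac16,\frac16$. We obtain
$$\mu=\pi_0+\frac{\pi_2}8-\frac{\pi_4}4,\qquad q=\pi_0-\frac{\pi_2}6+\frac{\pi_4}6,\qquad 18q+16\mu+1=35\pi_0. \tag{2}$$

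**Step 4: three cases.**

*Case $\pi_4=0$.* By (2), $1-q=\frac43(1-\mu)$. Disjoint transpositions $\tau,\tau'$ are commuting symmetric involutions, so $(1-\tau)(1-\tau')\succeq0$. This gives $1-w\le2(1-\mu)$. Hence
$$72(1-w)\le144(1-\mu)\le148(1-\mu)=81(1-q)+40(1-\mu),$$
which is (1).

*Case $\pi_0=0$.* By (2), $q\le\frac16$ and $\mu\le\frac18$. Take three disjoint crossing transpositions, one for each pair of blocks. Their sum has odd integer eigenvalues, so its square is at least the identity. Thus $3+6w\ge1$. The left side of (1) is at most $13.5+5+24<49$.

*Case $\pi_0,\pi_4>0$.* The component with $j=0$ is a nonzero vector of type $\nu$ fixed by $S_8\times S_4$. So $\nu=(12-i,i)$ with $i\le4$, by (F1). Since $\pi_4>0$, (F3) shows that $\nu$ contains $(4,4)$. Thus $\nu=(8,4)$.

By (F3), the sum of all transpositions acts as 30. The 18 within-block transpositions fix $\Phi$, so the sum $L$ of the 48 crossing ones satisfies $L\Phi=12\Phi$. In particular, $\mu=\frac14$.

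Let $h=\langle\Phi,\sigma\Phi\rangle$ for a 3-cycle $\sigma$ that meets all three blocks. Since $\nu$ has two rows, antisymmetrizing three slots annihilates $\Phi$. Therefore $1-3\mu+2h=0$, so $h=-\frac18$.

Fix a crossing transposition $\tau$. Among the 32 crossing transpositions on other pairs of blocks, 8 share a slot with $\tau$ and 24 do not. Together with the count in Step 3, this gives
$$3=\langle\tau\Phi,L\Phi\rangle=1+6\mu+9q+8h+24w,\qquad\text{so}\qquad 24w=\tfrac32-9q.$$

Finally, $\pi_0$ is the expectation in $\Phi$ of the average of three projections, one for each pair of blocks, onto the vectors fixed by the corresponding $S_8\times S_4$. In the irreducible representation $(8,4)$, these projections have rank one. By (F2), their unit vectors have pairwise inner products $\frac1{70}$. Hence
$$\pi_0\le\tfrac13\big(1+\tfrac2{70}\big)=\tfrac{12}{35}.$$
Now (2) gives $q\le\frac7{18}$. The left side of (1) equals $108q+5.5\le47.5$. ∎

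**Lemma 3 (Four independent bases).** *For a 4-linear form $T$ on $(\mathbb R^n)^4$, let*
$$N(T)=\max\sum_{l=1}^nT(A_1e_l,A_2e_l,A_3e_l,A_4e_l),$$
*where the maximum is over orthogonal matrices $A_1,\dots,A_4$. Then $N(T)\ge10^{-3}\|T\|/\sqrt n$.*

*Proof.* The sum is linear in each $A_i$, so we may equally maximize over $\|A_i\|_{\rm op}\le1$. Normalize $\|T\|=1$ and induct on $n$. The case $n=1$ is immediate.

For each of the four slots, the Gram matrix of slices has trace 1. Call the span of its top $\lfloor n/2\rfloor$ eigenvectors the *head* of that slot.

Suppose that each slot has trace at most $\frac18$ outside its head. The restriction $T'$ of $T$ to the four heads then has $\|T'\|^2\ge\frac12$. Padding matrices with zeros gives
$$N(T)\ge N(T')\ge\frac{10^{-3}}{\sqrt{2\lfloor n/2\rfloor}}\ge\frac{10^{-3}}{\sqrt n}.$$

Otherwise some slot, say the fourth, has trace above $\frac18$ outside its head. Let $\Pi$ project onto the complement of that head, and let $\Sigma$ be the Gram matrix compressed by $\Pi$. Then $\frac18\le\operatorname{tr}\Sigma\le1$ and $\|\Sigma\|_{\rm op}\le2/n$.

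Let $G_1,G_2,G_3$ be independent $n\times n$ standard Gaussian matrices. Let $Z$ have columns
$$z_l=\Pi\,T(G_1e_l,G_2e_l,G_3e_l,\cdot).$$
These are i.i.d., centered, and have covariance $\Sigma$. Duality of the nuclear and operator norms, together with $\mathbb E\|G_i\|_{\rm op}\le2\sqrt n$, gives
$$\mathbb E\|Z\|_*\le8n^{3/2}N(T).$$

A centered Gaussian variable has $L^4$ norm equal to $3^{1/4}$ times its $L^2$ norm. Applying this in each of the three arguments, with Minkowski's inequality, gives $\mathbb E|z_l|^4\le27$. Thus
$$\mathbb E\|Z\|^2\ge n/8,\qquad \mathbb E\operatorname{tr}\big[(Z^\top Z)^2\big]\le27n+n^2\operatorname{tr}\Sigma^2\le29n.$$
Hölder's inequality for the singular values now yields
$$\mathbb E\|Z\|_*\ge\frac{(n/8)^{3/2}}{(29n)^{1/2}}\ge\frac n{122}.$$
Hence $N(T)\ge1/(976\sqrt n)$. ∎

## D Deferred Proofs

### D.1 Proofs of Proposition 1 and the Examples

By Lemma 1,
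$$v(X,R)=f_H(R)+\frac{3\,\mathbb E|X|^4}{k+2}-k.$$
The vector $X^{\rm rot}$ is whitened and has the same norm as $X$. Its fourth moment form is a multiple of $|x|^4$, so its harmonic part vanishes. This proves the identity. The sample objective is a polynomial in $R$ and in the sample moments of orders two and four. The strong law of large numbers therefore gives convergence uniformly in $R$.

If $K=\sum_j\kappa_je_j^{\otimes4}$, then Lemma 1 gives
$$f_H(R)=\sum_j\kappa_j\Big(\sum_lR_{jl}^4-\frac3{k+2}\Big).$$
In Example 1 the maximum is at $R=I$, and $\sum_j\kappa_j\ge\|K\|\ge\|H\|$.

In Example 2, before whitening, the first coordinate has variance 2 and fourth cumulant $-2$. So $\kappa_1=-\frac12$. The minimum of $\sum_lR_{1l}^4$ is $1/k$. Therefore
$$\Gamma(H)=\frac12\Big(\frac3{k+2}-\frac1k\Big),\qquad\|H\|^2=\frac14\cdot\frac{k^2-1}{(k+2)(k+4)},$$
and the stated ratio follows. ∎

### D.2 Proof of Theorem 1

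Fix the dimension. By compactness, some $P$ minimizes $\mathbb EP(g)$ among nonnegative quartic forms of norm 1. Call the minimum $\lambda>0$, and suppose that $\lambda<2$. Let $B,M,t,\mu,p$ be the quantities associated with $P$.

**A decomposition supported on the zeros of $P$.** Every nonnegative quartic form $P'$ satisfies
$$\langle\mathbb Eg^{\otimes4}-\lambda P,\,P'\rangle\ge\mathbb EP'(g)-\lambda\|P'\|\ge0.$$
The convex cone generated by the tensors $y^{\otimes4}$ is closed, because it has a compact base that avoids the origin. Its dual is the cone of nonnegative forms. By the bipolar theorem, there are finitely many vectors $y_s$ with
$$\sum_sy_s^{\otimes4}=\mathbb Eg^{\otimes4}-\lambda P. \tag{3}$$

Pairing (3) with $P$ gives $\sum_sP(y_s)=0$. So each $y_s$ is a global minimizer of $P$. The matrix
$$N_s=P(y_s,y_s,\cdot,\cdot)=\tfrac1{12}\nabla^2P(y_s)$$
therefore satisfies $N_s\succeq0$ and $N_sy_s=\frac14\nabla P(y_s)=0$.

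**First-order condition.** Contracting (3) with $P$ in three indices gives $0=\sum_sN_sy_sy_s^\top=3B-\lambda M$. Hence
$$B=\tfrac\lambda3M. \tag{4}$$

**Second-order condition.** For a symmetric matrix $Q$, (3) gives
$$\sum_s(y_s^\top Qy_s)^2=(\operatorname{tr}Q)^2+2\|Q\|^2-\lambda\langle Q,\mathbf PQ\rangle .$$
Apply this first with $Q=B$, using $\operatorname{tr}N_s=y_s^\top By_s$. Then apply it with $Q=P(e_a,e_b,\cdot,\cdot)$ and sum over $a,b$. The results are
$$\sum_s(\operatorname{tr}N_s)^2=(\operatorname{tr}B)^2+2\|B\|^2-\lambda\langle B,\mathbf PB\rangle,\qquad\sum_s\|N_s\|^2=\|B\|^2+2-\lambda t.$$
Since $N_s\succeq0$, we have $\|N_s\|^2\le(\operatorname{tr}N_s)^2$. Substituting (4) yields
$$2-\lambda t\ \le\ \frac{\lambda^2}9(1+\mu-\lambda p). \tag{5}$$

**Contradiction.** Lemma 2 is equivalent to $2-2t\ge\frac49(1+\mu-2p)$. Also $2>\frac49(1+\mu)$. Adding these two inequalities with the positive weights $\lambda/2$ and $1-\lambda/2$ gives
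$$2-\lambda t>\tfrac49(1+\mu-\lambda p).$$
Since $|p|\le\mu\le1$, we have $1+\mu-\lambda p\ge0$. As $\lambda^2<4$, this contradicts (5). Hence $\lambda\ge2$.

**Sharpness.** On $\mathbb R\times\mathbb R^N$, the form $(x^2-|z|^2/N)^2$ has norm at least 1 and Gaussian mean $2+2/N$. ∎

### D.3 Proof of Corollary 1

It suffices to show that $(I,\mathbb Eg^{\otimes4}+K)$ lies in the convex hull of $\{(xx^\top,x^{\otimes4}):x\in\mathbb R^k\}$. A convex combination gives a finitely supported law, which we symmetrize by a random sign.

Suppose it does not. Separation gives a nonconstant, nonnegative polynomial $f=P+Q+f_0$, with homogeneous parts of degrees 4, 2 and 0, such that
$$\mathbb Ef(g)+\langle P,K\rangle\le0.$$
On $\mathbb R^k\times\mathbb R^N$, consider the quartic form
$$P(x)+Q(x)\frac{|z|^2}N+f_0\frac{|z|^4}{N^2}.$$
It is nonnegative, by scaling when $z\ne0$ and by continuity when $z=0$. Its norm is at least $\|P\|$, and its Gaussian mean is $\mathbb Ef(g)+2f_0/N$. Applying Theorem 1 and letting $N\to\infty$ gives $\mathbb Ef(g)\ge2\|P\|$. Hence
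$$0<\mathbb Ef(g)\le\|P\|\,\|K\|\le\tfrac12\|K\|\,\mathbb Ef(g),$$
which is impossible when $\|K\|<2$.

For sharpness, $K=-(2+\varepsilon)e_1^{\otimes4}$ would force $\mathbb EX_1^4<(\mathbb EX_1^2)^2$. ∎

### D.4 Proof of Theorem 2

The upper bound is Example 2. For $k=2$, every harmonic quartic is a rotated multiple of $\operatorname{Re}(x_1+ix_2)^4$, which has norm $\sqrt8$ and gain 2. So $c_2=1/\sqrt2$.

Let $k\ge3$. Let $H$ be harmonic with $\|H\|=1$ and $\Gamma(H)=c_k$, and let $M$ be its Gram matrix of slices. Put
$$m(r)=r^\top Mr,\qquad\alpha=\frac{k+4}{k+1},\qquad\theta=4+\frac6{k+3}\le5.$$

**Selecting one vector.** Fix a unit vector $r$, and let $T$ be the restriction of $H$ to $r^\perp$. Removing the direction $r$ from each of the four slots gives $\|T\|^2\ge1-4m(r)$.

Since $H$ is harmonic, the partial trace of $T$ is the restriction of $-H(r,r,\cdot,\cdot)$ to $r^\perp$. This matrix has trace $H(r)$ and squared norm at most $m(r)$. Lemma 1 in dimension $k-1$ therefore gives
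$$\|T^\circ\|^2\ge1-\theta m(r).$$
Complete $r$ by the best basis of $r^\perp$. Lemma 1 gives $c_k\ge H(r)+\frac3{k+1}H(r)+\Gamma(T^\circ)$. So, for every $b\in[0,c_{k-1}]$ and every unit vector $r$,
$$c_k\ \ge\ \alpha H(r)+b\sqrt{(1-\theta m(r))_+}. \tag{6}$$

We will use the Gaussian moments
$$\mathbb E|g|^4=k(k+2),\qquad \mathbb E\,m(g)|g|^2=k+2,\qquad \mathbb E\,m(g)^2=1+2\|M\|^2\le3.$$

**The uniform bound.** Assume inductively that $c_{k-1}\ge b:=\frac1{3(k-1)}$. For $u\ge0$ we have $\sqrt{(1-u)_+}\ge1-u$. By (6), the form
$$(c_k-b)|x|^4+b\theta\,m(x)|x|^2-\alpha H(x)$$
is nonnegative. Its harmonic part is $-\alpha H$, so its norm is at least $\alpha$. Theorem 1 gives
$$k(k+2)c_k\ge2\alpha+b(k+2)(k-\theta)\ge\frac{k+2}3+2\alpha-\frac{4(k+2)}{3(k-1)}\ge\frac{k+2}3 .$$
The last step is equivalent to $k^2+3k\ge16$. Hence $c_k\ge\frac1{3k}$.

**The sharp bound.** Now take $b=c_{k-1}$, so that $(k-1)b\le2$. For $u\ge0$,
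$$\sqrt{(1-u)_+}\ge(1-u)\big(1+\tfrac u2\big)=1-\tfrac u2-\tfrac{u^2}2 .$$
Indeed, $(1-u)(1+u/2)^2\le1$ for $u\le1$, and the right side is negative for $u>1$. By (6), the form
$$P(x)=(c_k-b)|x|^4+\frac{b\theta}2m(x)|x|^2+\frac{b\theta^2}2m(x)^2-\alpha H(x)$$
is nonnegative. The form $m(x)^2$ has norm at most $\|M\|^2\le1$, so
$$\|P\|\ge-\langle P,H\rangle\ge\alpha-b\theta^2/2.$$
Theorem 1 now gives
$$k(k+2)c_k\ge2\alpha+b\Big[k(k+2)-\frac{\theta(k+2)}2-\frac{5\theta^2}2\Big]\ge2\alpha+b\big[(k-2)(k+2)-66\big].$$

Put $a_k=k(k-1)c_k$ and multiply by $\frac{k-1}{k+2}$. We obtain
$$a_k\ge a_{k-1}+2-\frac{12}{(k+1)(k+2)}-\frac{132}{k+2}\ge a_{k-1}+2-\frac{135}{k+2}.$$
Summing from $a_2=\sqrt2$ yields
$$a_k\ge\sqrt2+2(k-2)-135\log\frac{k+2}4\ge2(k-1)-135\log k.$$
Dividing by $k(k-1)$ completes the proof. ∎

### D.5 Proof of Theorem 3

The harmonic quartics form an irreducible representation of $\mathrm O_k$ of dimension
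$$D=\frac{k(k-1)(k+1)(k+6)}{24},\qquad k^4\le24D\le(k+3)^4 .$$

**(a)** Since $\Delta(H)=\Gamma(H)+\Gamma(-H)$, Theorem 2 covers $k\le3$. Let $k\ge4$ and $n=\lfloor k/4\rfloor$.

The form $x_1x_2x_3x_4$ is harmonic, with squared norm $\frac1{24}$. For uniform $R$, Schur's lemma therefore gives
$$\mathbb E\,H(r_1,r_2,r_3,r_4)^2=\frac{\|H\|^2}{24D}.$$
Let $V_1,\dots,V_4$ be the spans of four disjoint groups of $n$ columns of $R$. Let $T$ be the restriction of $H$, as a 4-linear form, to $V_1\times\dots\times V_4$. Since $k+3\le10n$, some choice of $R$ has
$$\|T\|^2\ge\frac{n^4\|H\|^2}{24D}\ge10^{-4}\|H\|^2.$$
By Lemma 3, the four spaces have orthonormal bases $(u^1_l),\dots,(u^4_l)$ with
$$\sum_{l=1}^nH(u^1_l,u^2_l,u^3_l,u^4_l)\ge10^{-5}\|H\|/\sqrt n .$$

Fix $\eta\in\{\pm1\}$. For each $l$, consider the four vectors
$$\tfrac12\big(u^1_l+s_2u^2_l+s_3u^3_l+s_4u^4_l\big),\qquad s_i\in\{\pm1\},\quad s_2s_3s_4=\eta.$$
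They form an orthonormal basis of the span of $u_l^1,\dots,u_l^4$. Expand $H$ on these vectors and sum. A monomial in $s_2,s_3,s_4$ survives only if its three exponents have the same parity. The sum is therefore $6\eta\,H(u^1_l,u^2_l,u^3_l,u^4_l)$ plus terms independent of $\eta$.

Collect these vectors over $l$, and add a fixed orthonormal basis of the remaining space. This gives two bases $R_+$ and $R_-$ of $\mathbb R^k$ with
$$\Delta(H)\ge f_H(R_+)-f_H(R_-)=12\sum_lH(u^1_l,u^2_l,u^3_l,u^4_l)\ge10^{-4}\|H\|/\sqrt k .$$

**(b)** Let $H$ be a standard Gaussian vector in the space of harmonic tensors. Fix $s\in\{\pm1\}^k$. For orthogonal $R$ and $R'$,
$$\Big\|\sum_ls_l\big(r_l^{\otimes4}-r_l'^{\otimes4}\big)\Big\|\le4\|R-R'\| .$$
To see this, telescope one slot at a time. In each of the four resulting sums, terms with different $l$ are orthogonal.

The Sudakov–Fernique inequality compares $\sum_ls_lH(r_l)$ with $4\langle G,R\rangle$, where $G$ is a $k\times k$ standard Gaussian matrix. It gives
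$$\mathbb E\max_R\sum_ls_lH(r_l)\le4\,\mathbb E\|G\|_*\le4k^{3/2}.$$
This maximum is a $\sqrt k$-Lipschitz function of $H$. Gaussian concentration, applied to the $2^k$ sign patterns, yields
$$\mathbb E\max_R\sum_l|H(r_l)|\le4k^{3/2}+k\sqrt{2\log2}\le5k^{3/2}.$$

On the other hand, $\mathbb E\|H\|^2=D$ and $\mathbb E\|H\|^4\le3D^2$. Hölder's inequality gives $\mathbb E\|H\|\ge\sqrt{D/3}\ge k^2/9$. Hence some nonzero harmonic $H$ satisfies
$$\max_R\sum_l|H(r_l)|\le45\,\|H\|/\sqrt k.$$

By Corollary 1, $K=H/\|H\|$ is the cumulant of a whitened $X$. The cumulant of $X^{\rm rot}$ is the rotational average of $K$, which is zero because $K$ is harmonic. ∎
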